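\documentclass[journal, onecolumn, a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\capint}{\mathrm{C}_{\mathrm{I}}}
\newcommand{\base}{\mathsf{base}}
\DeclareMathOperator{\pty}{par}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Which erasure patterns permit interaction?\\ Order-optimal simulation with shared randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether an interactive protocol survives erasures depends on where they fall, and not only on how many there are. Aggarwal and Mukherjee (2024) analyzed the erasure patterns that defeat one particular simulation. We ask which patterns defeat \emph{every} simulation, and whether a single simulation can cope with all the others.

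We answer both questions up to constant factors, for alternating binary protocols simulated over binary links with a fixed order of speaking. A one-counter process assigns a reward $\Phi$ to each pattern. Parties who know the pattern in advance can simulate protocols of length $\Theta(\Phi)$, and in general no more. One simulation, which uses shared randomness and knows nothing about the pattern, attains this order on every pattern chosen independently of that randomness. When $\Phi$ is large compared with the number of changes of direction among the unerased bits, both bounds are $(2+o(1))\Phi$.

As a consequence, we determine within an absolute constant factor the interactive capacity, with shared randomness and alternating slots, of every stationary ergodic binary erasure channel.
\end{abstract}

\section{Introduction}\label{sec:intro}

Alice and Bob wish to run a protocol in which they take turns sending one bit, but the links between them erase some transmissions. Since the work of Schulman \cite{S96}, guarantees for this task have mostly been stated in terms of the number or the probability of erasures. Aggarwal and Mukherjee \cite{AM24} showed that counting can be wasteful. They followed their simulation through the erasure pattern with a three-state reward process, and deduced that the interactive capacity of the memoryless binary erasure channel is at least $0.104$ times its Shannon capacity.

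Their \emph{error pattern analysis} describes the patterns that are bad for one simulation. That simulation advances by one bit when the unerased transmissions change direction, and otherwise waits. Some of its bad patterns are therefore not bad in themselves. If Alice knew that a long burst of her bits would arrive, she could use it to send her answers to all of Bob's possible replies. However, she does not know this, since a sender is never told which of her bits were erased. This raises two questions. How much interaction does a given pattern permit? And how much of it is lost by not knowing the pattern?

\subsection{Results}\label{sec:results}

Delete the erased transmissions and write down the sender of each remaining one. This gives the \emph{surviving word} $\sigma\in\{\sA,\sB\}^*$, which we assume to be nonempty. Let $r(\sigma)$ be its number of \emph{runs}, that is, maximal blocks of equal letters.

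\begin{definition}\label{def:reward}
Read $\sigma$ from left to right with an integer counter $c$, initially $0$.
\begin{itemize}
\item On $\sA$: if $c\geq0$, increase $c$ by one. Otherwise halve $c$, rounding towards zero, and collect a unit reward.
\item On $\sB$: if $c\leq0$, decrease $c$ by one. Otherwise halve $c$, rounding towards zero, and collect a unit reward.
\end{itemize}
The \emph{reward} $\Phi(\sigma)$ is the total collected.
\end{definition}

For example, $(\sA\sB)^k$ has reward $k$, while $\sA^k\sB^k$ has reward $\lceil\log_2(k+1)\rceil$. Let $n^*(\sigma)$ be the largest length at which every alternating binary protocol can be simulated with success probability at least $1/2$ by parties who are told the pattern in advance.

\begin{theorem}\label{th:main}
For binary links with any fixed order of speaking, the following hold.
\begin{enumerate}[i)]
\item $n^*=\Theta(\Phi)$ as $\Phi\to\infty$, and $n^*=(2+o(1))\Phi$ as $\Phi/r\to\infty$.
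\item For every $\delta>0$ there is a constant $C$ such that every alternating binary protocol of length $n_0$ has a simulation with the following properties. It uses shared randomness, does not depend on the pattern, and never outputs a wrong transcript. It succeeds with probability at least $1-C/n_0$ on each fixed pattern satisfying
$$
n^*\geq(1+\delta)n_0+C\min\{r,n_0\}.
$$
\end{enumerate}
\end{theorem}

Thus not knowing the pattern always costs at most a constant factor in length. When $r=o(n_0)$, it costs an arbitrarily small fraction. In contrast, the simulation of \cite{AM24} delivers at most $r$ bits, which can be smaller than $n^*$ by an unbounded factor.

Corollary~\ref{cor:cap} applies these bounds to erasure channels with memory. As an illustration, suppose that the slots alternate, that only one direction is open at a time, and that the open direction switches after a geometric number of slot pairs with mean $K$. Exactly half of the transmissions are erased. We show that the interactive capacity with shared randomness is $(1+o(1))\frac{\log_2K}{K}$ as $K\to\infty$, whereas one bit per run gives the rate $\frac1{2K}$.

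\subsection{Techniques}\label{sec:technique}

The counter has a simple meaning. A party who is waiting for replies can \emph{speculate}, by sending a table of answers to the possible replies. Each bit from the other party then reports one actual reply, and makes half of the table irrelevant. Roughly, $|c|$ is the size of the part that is still relevant.

The difficulty is to follow this dynamics without knowing which bits arrive. We send both reports and tables as random linear combinations. A report is then undecodable until nearly all of it has arrived, and a burst that comes earlier would seem to be lost. Our main idea is to speculate only on the solutions of the equations received so far. Each new equation halves the table, whether or not it reveals any particular move. A small fraction of the slots is used to certify, without error, which version of a changing message a bit refers to.

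The upper and lower bounds meet through an exact identity: $\Phi$ is the least cost of a parsing of $\sigma$ into pieces, each with one speculating party. The stages of our simulation form a parsing whose cost is close to the progress made. In the other direction, a cheapest parsing converts any simulation into one with few messages, to which we apply a round elimination argument.

\subsection{Related works}\label{sec:rel}

The closest work is \cite{AM24}, which improved the bound of Ben-Yishai et al.\ \cite{BKOS21} for erasures using a variant of a protocol of Efremenko, Gelles and Haeupler \cite{EGH16}. For adversarial erasures, the tolerable fraction is studied in \cite{EGH16,GZ21}, the rate at a small fraction in \cite{GH17}, and the overhead for an unknown number of erasures in \cite{GI18}. These results are stated for the worst pattern of a given size. We know of no earlier interactive code that competes with the best code for each individual pattern. For message transmission, guarantees for individual noise sequences appear in \cite{SF09}, and Langberg and Sabag \cite{LS23,LS24} compare with codes that know the channel.

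We use several known tools. Synchronization by a parity bit goes back to the alternating bit protocol \cite{BSW69}, and is used in \cite{GI18,AM24}. Removing rounds by sending all possible answers is folklore. Random linear combinations form a standard rateless code \cite{M05}, and rateless codes were used for interactive coding in \cite{HV16}. Sending tables of all sizes at once is in the spirit of priority encoding \cite{ABELS96}. Our converse belongs to the family of round elimination arguments for pointer jumping \cite{NW93,MNSW98}. It pays for each message in expected depth instead of error probability, so that the number of messages may be arbitrary.

\subsection{Notation and organization}\label{sec:org}

Logarithms are to base two. We write $\lambda(k)=\lceil\log(k+1)\rceil$ for the number of binary digits of an integer $k\geq0$. Note that $\lambda(k+k')\leq\lambda(k)+\lambda(k')$, and that $\lambda(\lfloor k/2\rfloor)=\lambda(k)-1$ for $k\geq1$. We put $c^{\pm}=\max\{\pm c,0\}$. For an infinite bit string $\eta$ and a finite one $w$, we let $\langle\eta,w\rangle=\sum_{i\leq|w|}\eta_iw_i \bmod 2$.

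Section~\ref{sec:prelim} gives the model and two stronger theorems. Section~\ref{sec:alg} defines the simulation, and Section~\ref{sec:proof} analyzes it. Section~\ref{sec:converse} proves the converse and then Theorem~\ref{th:main}. Section~\ref{sec:memory} treats channels with memory, and Section~\ref{sec:conc} discusses limitations.

\section{Problem description and results}\label{sec:prelim}

A \emph{protocol} $\pi$ of length $n_0$ produces a transcript of $n_0$ bits, which we call \emph{moves}. Alice makes the odd moves and Bob the even ones. Each move is a function of the mover's private input and of the earlier moves. In the \emph{pointer jumping} protocol, Alice's input assigns a bit to each binary string of even length less than $n_0$, and Bob's input does so for odd lengths. The next move is the bit assigned to the transcript so far.

A \emph{simulation} uses $N$ slots, each assigned in advance to a sender. In each slot the sender transmits one bit, which may depend on its input, on what it has received, and on a shared random string. An \emph{erasure pattern} is a set of slots, fixed independently of that string. In these slots the receiver sees an erasure symbol, and in the other slots, which \emph{survive}, it sees the bit. There is no feedback. The simulation \emph{succeeds} if both parties output the transcript of $\pi$. Unless an input distribution is specified, bounds on the success probability must hold for all inputs.

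Theorem~\ref{th:main} will follow from the next two statements.

\begin{theorem}\label{th:ach}
For every $\delta>0$ there is a constant $C$ such that every protocol of length $n_0$ has a simulation, independent of the pattern, that never outputs a wrong transcript and succeeds with probability at least $1-C/n_0$ on each pattern with
$$
2\Phi\geq(1+\delta)n_0+C\min\{r,n_0\}.
$$
\end{theorem}

\begin{theorem}\label{th:conv}
Fix a pattern. Suppose that some simulation, which may depend on the pattern, succeeds with probability at least $1/2$ for pointer jumping of length $n_0$ with independent uniform inputs. Then
$$
n_0\leq164\,\Phi+20\qquad\text{and}\qquad n_0\leq2\Phi+2r\log\Bigl(1+\frac{\Phi}{r}\Bigr)+162\,r+20 .
$$
\end{theorem}

\section{A simulation protocol for unknown erasure patterns}\label{sec:alg}

Extend $\pi$ by letting all moves after the first $n_0$ be zero. Fix $\theta\in(0,1/20]$. The \emph{grid points} $0=g_0<g_1<\cdots$ are $0$ and the numbers $\lfloor(1+\theta)^i\rfloor$, $i\geq0$. For every integer $x\geq0$,
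\begin{equation}\label{eq:grid}
\max\{g_i:g_i\leq x\}\geq(1-\theta)x-1,\qquad\min\{g_i:g_i>x\}\leq(1+\theta)(x+1).
\end{equation}

The shared randomness supplies the following for each slot $t$, all independently:
\begin{itemize}
\item a type, which is \emph{report symbol} with probability $1-3\theta$, and \emph{table symbol}, \emph{report probe} or \emph{table probe} with probability $\theta$ each;
\item a uniform bit $p_t$ and a uniform bit string $\eta_t$;
\item a grid point $G_t$, equal to $g_i$ with probability $\frac1{(i+1)(i+2)}$.
\end{itemize}

Each party keeps the following variables.
\begin{itemize}
\item An \emph{index} $i$, with parity bit $\pty(i)=\lfloor i/2\rfloor\bmod2$. Note that $\pty(i-1)\neq\pty(i+1)$.
\item Strings $\base$ and $v$, and a grid point $\ell$. The string $v$ is the estimated transcript. It extends $\base$ by $2\ell-1$ moves, of which $\ell$ are the party's own. These $\ell$ moves form its \emph{report} $w$. The \emph{cap} $J$ is the least positive grid point with $|\base|+2J-1\geq n_0$.
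\item An ordered list $E$ of linearly independent equations over $\F_2$. The unknowns are the other party's successive moves after $v$. We write $a$ for the largest grid point not exceeding $|E|$.
\end{itemize}
Alice starts with $i=1$, empty $\base$, $\ell=1$, and $v$ equal to her first move. Bob starts in the exceptional state $i=\ell=0$, with $\base$, $v$ and $w$ empty. Both lists start empty.

For each grid point $j$, a party has a \emph{table} $T_j$. Suppose that $j\geq1$ and that the first $a$ equations of $E$ involve only the first $j$ unknowns. These equations have $2^{j-a}$ solutions in $\F_2^j$. Each solution, interleaved with the $j-1$ replies that the party would make to it, gives a continuation of $v$ by $2j-1$ moves. The table is the concatenation of these \emph{entries} in lexicographic order, so
\begin{equation}\label{eq:size}
|T_j|=(2j-1)2^{j-a}.
\end{equation}
In all other cases $T_j$ is empty. The simulation is given in Algorithm~\ref{alg:sim}.

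\begin{algorithm}[t]
\caption{The simulation at either party}\label{alg:sim}
\textbf{As the sender in slot $t$,} transmit
$$
\begin{array}{ll@{\qquad\quad}ll}
\langle\eta_t,w\rangle&\text{in a report symbol,}&\mathbf 1\{(\pty(i),\ell)=(p_t,G_t)\}&\text{in a report probe,}\\
\langle\eta_t,T_{G_t}\rangle&\text{in a table symbol,}&\mathbf 1\{(\pty(i),a)=(p_t,G_t)\}&\text{in a table probe.}
\end{array}
$$
\textbf{As the receiver in slot $t$,} record what arrives. A surviving $1$ in a report probe with $p_t=\pty(i+1)$ is a \emph{report mark}. A surviving $1$ in a table probe with $p_t=\pty(i-1)$ is a \emph{table mark}. The \emph{value} of a mark is $G_t$.

\medskip
\textbf{On a report mark of value $g$:}
\begin{enumerate}
\item If the previous report mark also had value $g$, read each surviving report symbol received between the two as an equation in the first $g$ unknowns. Append these to $E$ in order, discarding dependent ones.
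\item If now $|E|=g$, solve for the $g$ moves. Set $\base$ to $v$ extended by these moves, interleaved with your $g-1$ replies. Set $v$ to $\base$ followed by your next move. Set $\ell\leftarrow1$ and $i\leftarrow i+2$, empty $E$, and forget all marks.
\end{enumerate}
\textbf{On a table mark of value $g$:}
\begin{enumerate}
\setcounter{enumi}{2}
\item For each grid point $j$ with $\ell<j\leq J$, take the surviving table symbols with grid point $j$ received since the first table mark of value $g$. Read them as equations for a string of length $(2j-1)2^{j-g}$.
\item If one of these systems has full column rank, take the largest such $j$ and solve for the table. Find the entry whose moves on your turns agree with your input. Set $v$ to $\base$ followed by this entry, and set $\ell\leftarrow j$.
\end{enumerate}
\textbf{At the end,} output the first $n_0$ bits of $v$, or declare failure if $|v|<n_0$.
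\end{algorithm}

\section{Proof of Theorem~\ref{th:ach}}\label{sec:proof}

Fix the inputs and the pattern. We first show that the parties never decode incorrectly. We then compare their progress with the reward.

\subsection{Progress analysis of Algorithm~\ref{alg:sim}}

We say that the simulation is in \emph{stage} $i$ when the two indices are $i$ and $i-1$. The party with index $i$ is the \emph{reporter}, and the other is the \emph{speculator}. From now on, $\base$, $\ell$ and $J$ are the reporter's variables, while $E$, $a$ and $T_j$ are the speculator's.

\begin{lemma}\label{lem:prefix}
The simulation passes through stages $1,2,\ldots$ in order, and the parties exchange roles at each change of stage. Moreover, the following hold.
\begin{enumerate}[i)]
\item Both estimated transcripts are prefixes of the true transcript, and the speculator's equals $\base$.
\item The equations in $E$ hold for the true moves and involve only the first $\ell$ unknowns. In particular, $a\leq|E|\leq\ell$.
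\item When a stage ends, the new $\base$ is the old reporter's estimated transcript.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use induction on the slots. The claims hold initially. By the choice of parity bits, only the speculator can receive report marks, and only the reporter can receive table marks. Hence all marks used in Steps 1--4 belong to the current stage. Within a stage, $\ell$ and $a$ never decrease, and a mark gives the exact value of one of them at that slot. So this variable is constant between two marks of the same kind and value.

It follows that Step 1 appends true equations in the first $\ell$ unknowns. If Step 2 is executed, the speculator recovers exactly the current report, and therefore the reporter's estimated transcript. Her index becomes $i+1$. The old reporter has no equations, so i)--iii) hold as stage $i+1$ begins.

In Step 3 we have $j>\ell$, so by ii) the table $T_j$ has length \eqref{eq:size}. It is constant while $a$ is constant, because equations are only appended. Step 4 therefore recovers it correctly. By ii), it contains the true continuation. Every entry agrees with the speculator's input, and only the true continuation agrees with both inputs. Thus Step 4 preserves i) and ii).
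\end{IEEEproof}

In particular, no wrong transcript is ever output, and the simulation succeeds once some stage ends with $\ell=J$.

\subsection{Error-pattern analysis}

A \emph{piece} is a possibly empty word $u$ over $\{\sA,\sB\}$ in which one party is designated as the speculator and the other as the reporter. Let $m(u)$ be the number of the reporter's letters. Give each of the speculator's letters the weight $2^b$, where $b$ is the number of the reporter's letters preceding it in $u$. Let $W(u)$ be the total weight, and put
$$
\kappa(u)=\max\{m(u),\lambda(W(u))\}.
$$
A \emph{parsing} is a factorization $\sigma=u_1\cdots u_su_{s+1}$ into pieces, where $s\geq0$. Its \emph{cost} is $\sum_{i\leq s}\kappa(u_i)+m(u_{s+1})$. Let $F(\sigma)=\Phi(\sigma)+\lambda(|c|)$, where $c$ is the final value of the counter.

\begin{lemma}\label{lem:parse}
\begin{enumerate}[i)]
\item Every parsing has cost at least $\Phi(\sigma)$.
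\item Some parsing has cost $\Phi(\sigma)$, has $s\leq r(\sigma)$, and satisfies $\lambda(W(u_i))=m(u_i)\geq1$ for all $i\leq s$.
\item $F(\sigma\sigma')\leq F(\sigma)+F(\sigma')$ for all words $\sigma,\sigma'$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
While reading the word, let $\Phi$ be the reward so far. Put $\alpha=\Phi+\lambda(c^-)$ and $\beta=\Phi+\lambda(c^+)$, so that $F=\max\{\alpha,\beta\}$. By Definition~\ref{def:reward}, a letter $\sA$ leaves $\alpha$ unchanged, and a letter $\sB$ increases it by at most one.

Suppose that we read a piece $u$, starting with $F=F_0$. By symmetry, let Alice be its speculator. After $b$ letters $\sB$ of the piece,
\begin{equation}\label{eq:alpha}
\Phi\leq\alpha\leq F_0+b.
\end{equation}
The quantity $V=2^{\Phi}c^+$ is initially less than $2^{F_0}$. A letter $\sB$ does not increase it, and a letter $\sA$ increases it by at most $2^\Phi\leq2^{F_0+b}$. So at the end of the piece,
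$$
V<2^{F_0}(1+W(u))\leq2^{F_0+\lambda(W(u))}.
$$
If $c>0$ then $\beta=\lambda(V)\leq F_0+\lambda(W(u))$, and otherwise $\beta\leq\alpha$. Hence reading $u$ increases $F$ by at most $\kappa(u)$. Applying this to $u_1,\ldots,u_s$, and \eqref{eq:alpha} to $u_{s+1}$, proves i).

For ii), cut $\sigma$ after each return of the counter to zero, and let the first letter of each piece name its speculator. The rewarded letters are then exactly those of the reporters. By induction, $|c|=\lfloor W/2^m\rfloor$ after each prefix of a piece, where $W$ and $m$ refer to that prefix. For $i\leq s$, the last letter of $u_i$ takes $|c|$ from $1$ to $0$, which gives $\lambda(W(u_i))=m(u_i)\geq1$. The cost is therefore $\Phi(\sigma)$. Each of these $s$ pieces contains a change of letter, so $s\leq r$.

In this parsing, the last piece has $\kappa(u_{s+1})=m(u_{s+1})+\lambda(|c|)$, so $\sum_{i\leq s+1}\kappa(u_i)=F(\sigma)$. Parsing $\sigma'$ in this way and reading its pieces after $\sigma$ proves iii).
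\end{IEEEproof}

Now let $u_i$ be the piece formed by the surviving slots of stage $i$, with the roles of that stage. Let $J_i$ be the cap of the stage, and let $\ell_i$ be the value of $\ell$ when the stage ends or the slots run out. Define
$$
\kappa_i=\begin{cases}\kappa(u_i)&\text{if }\ell_i<J_i,\\ m(u_i)&\text{if }\ell_i=J_i.\end{cases}
$$
The next lemma says that a stage is unlikely to use up a costly piece while making little progress. In the rest of this section, constants depend only on $\theta$. We shall use the fact that $d+h$ independent uniform vectors fail to span $\F_2^d$ with probability at most $2^{-h}$, by a union bound over the nonzero linear functionals.

\begin{lemma}\label{lem:stage}
Condition on any execution up to the start of stage $i$. For every integer $x\geq1$,
$$
\Pr\bigl(\ell_i\leq x,\ \kappa_i>(1+10\theta)x\bigr)\leq C_1e^{-x^{1/4}}.
$$
\end{lemma}

\begin{IEEEproof}
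We may assume that $x$ is large and that Bob is the reporter. By \emph{letters} we mean the surviving slots after the start of the stage. Their positions are fixed, and their shared randomness is independent of the conditioning. So that the events below are always defined, append infinitely many fictitious letters $\sB$ with their own randomness. These do not belong to the stage.

Call a letter \emph{early} if it belongs to the stage and $\ell\leq x$ when its slot begins. Let $g=O(\log x)$ be the number of grid points up to $3x$, and put
$$
\mu=\frac{\theta}{2g(g+1)},\qquad h=\lceil\sqrt x\,\rceil.
$$
Given the past, an early letter is a mark with probability at least $\mu$, since $a\leq\ell\leq x$. Let $j$ be the smaller of $J_i$ and the least grid point above $x$. By \eqref{eq:grid}, $j\leq(1+\theta)(x+1)\leq3x$. We exclude four events.

\emph{Event 1.} Among the first $2x$ letters $\sB$, some $h$ consecutive ones are early and include no mark. This has probability at most $2x(1-\mu)^h$.

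\emph{Event 2.} For some $b\leq2x$, fewer than $(1-3\theta)b-x^{2/3}$ of the first $b$ letters $\sB$ are report symbols. By Hoeffding's inequality, this has probability at most $2xe^{-x^{1/3}}$.

\emph{Event 3.} For some grid point $l\leq x$, the stage has a first report mark of value $l$, at which $|E|=\rho$, and the following occurs. The first $l$ bits of the strings $\eta_t$ in Bob's next $l-\rho+h$ surviving report symbols, together with the $\rho$ coefficient vectors in $E$, do not span $\F_2^l$. By the spanning fact, applied in the quotient space, this has probability at most $g2^{-h}$.

\emph{Event 4.} One of the first $2x$ runs of letters $\sA$ begins with an early letter, has length $k\geq2^{j-a+2\theta x}$, and ends with $\ell<j$. Here $a$ is taken at the beginning of the run.

To bound Event 4, condition on the past at the beginning of such a run. We may assume that $a\leq\ell<j$ there. Alice receives no surviving bit during the run, so her state is constant and the stage continues. By \eqref{eq:size}, $L=|T_j|\leq6x2^{j-a}$, and hence $\mu\lfloor k/3\rfloor\geq2(L+x)$ for large $x$. Split the run into thirds. The first and last thirds each contain a table mark, except with probability $2e^{-x}$. Each letter is a table symbol for $T_j$ with probability at least $\mu$. By the Chernoff bound, the middle third contains at least $L+x$ such symbols, except with probability $e^{-x/4}$. These have full rank, except with probability $2^{-x}$. In that case Step 4 makes $\ell\geq j$. So Event 4 has probability at most $8xe^{-x/4}$.

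The four probabilities sum to at most $e^{-x^{1/4}}$ for large $x$. Suppose that none of the events occurs and that $\ell_i\leq x$, so that all letters of the stage are early. We show that $\kappa_i\leq(1+10\theta)x$.

We first claim that after $b\leq2x$ letters $\sB$ of the stage, and before $E$ is emptied,
\begin{equation}\label{eq:rank}
|E|\geq(1-3\theta)b-\theta x.
\end{equation}
Group these $b$ letters by the current value of $\ell$. There are at most $g$ groups, each consisting of consecutive letters $\sB$. Consider the group with value $l$. As Event 1 does not occur, fewer than $h$ of its letters precede its first mark, and fewer than $h$ follow its last mark. If it has no mark, it has fewer than $h$ letters.

All report symbols between its first and last marks have been processed in Step 1. As Event 3 does not occur, at most $h$ of the first $l-\rho+h$ of them are discarded. If there are more symbols than that, the next mark ends the stage, so there are fewer than $h$ more. Thus all but at most $4h$ report symbols of the group enter $E$. As Event 2 does not occur, $|E|\geq(1-3\theta)b-x^{2/3}-4gh$, which gives \eqref{eq:rank} for large $x$.

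Since $|E|\leq x$, taking $b=\min\{m(u_i),2x\}$ in \eqref{eq:rank} gives
\begin{equation}\label{eq:m}
m(u_i)\leq\frac{1+\theta}{1-3\theta}\,x\leq(1+5\theta)x\leq\tfrac54x.
\end{equation}
So $\kappa_i>(1+10\theta)x$ is possible only if $\ell_i<J_i$ and $\lambda(W(u_i))>(1+10\theta)x$. Suppose that this is the case, and note that then $\ell_i<j$. By \eqref{eq:m}, the piece has at most $2x$ runs of letters $\sA$. One of them, of length $k$ and preceded by $b$ letters $\sB$, must satisfy
$$
k2^b\geq\frac{2^{(1+10\theta)x}}{4x}.
$$
During this run, \eqref{eq:grid}, \eqref{eq:rank} and \eqref{eq:m} give $a\geq(1-4\theta)b-\theta x-1\geq b-6\theta x-1$. Therefore
$$
\log k-(j-a)\geq3\theta x-3-\log(4x)\geq2\theta x.
$$
Since $\ell_i<j$, this means that Event 4 occurs, which is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ach}]
Take $\theta=\min\{\delta/14,1/20\}$ and put $M=\min\{r,n_0\}$. Let $\xi_i=(\kappa_i-(1+10\theta)\ell_i)^+$, with $\xi_i=0$ if stage $i$ never starts. If $\xi_i>2y$ for an integer $y\geq1$, then the event of Lemma~\ref{lem:stage} holds with $x=\max\{\ell_i,y\}$. Hence, given the earlier stages,
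$$
\Pr(\xi_i>2y)\leq\sum_{x\geq y}C_1e^{-x^{1/4}}.
$$
The conditional first and second moments of $\xi_i$ are thus at most a constant $C_2$. Subtracting the conditional means gives martingale differences. By Chebyshev's inequality,
\begin{equation}\label{eq:xi}
\sum_{i\leq2M}\xi_i\leq2C_2M+\theta n_0,
\end{equation}
except with probability $2C_2M/(\theta n_0)^2\leq2C_2/(\theta^2n_0)$.

Suppose that the simulation fails, having completed $s$ stages. By Lemma~\ref{lem:prefix}, $\ell_i<J_i$ for $i\leq s$, and the final $\base$ has length $n_1=\sum_{i\leq s}(2\ell_i-1)<n_0$. Each completed stage ends with a letter of its reporter, and the reporters alternate. Hence $s\leq M$. By \eqref{eq:grid}, $2\ell_{s+1}\leq2J_{s+1}\leq(1+\theta)(n_0-n_1+2)$, so
$$
2\sum_{i\leq s+1}\ell_i\leq(1+\theta)(n_0+3M).
$$
The pieces $u_1,\ldots,u_{s+1}$ form a parsing of $\sigma$ with cost at most $\sum_{i\leq s+1}\kappa_i$. If \eqref{eq:xi} holds, Lemma~\ref{lem:parse} gives
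$$
2\Phi\leq(1+10\theta)(1+\theta)(n_0+3M)+4C_2M+2\theta n_0\leq(1+\delta)n_0+(4C_2+5)M.
$$
This contradicts the hypothesis if $C>4C_2+5$. Taking also $C\geq2C_2/\theta^2$ completes the proof.
\end{IEEEproof}

\section{Round elimination and proofs of Theorems~\ref{th:conv} and \ref{th:main}}\label{sec:converse}

Let $X$ and $Y$ be the uniform pointer jumping inputs of Alice and Bob. We regard them as labels on the nodes of a binary tree, so that the transcript is a path from the root. Extend the tree to a sufficiently large finite depth, using independent uniform labels that the parties ignore.

We follow a deterministic noiseless protocol as an observer. Between messages, we reveal to the observer further moves of the path, stopping by a rule that depends only on what the observer has seen. A \emph{history} $\mathcal H$ consists of the messages so far and the revealed node $v$, which will have even depth. Each message or revealed move constrains only one input, so $X$ and $Y$ are independent given $\mathcal H$.

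Fix a history and a node $z$ extending $v$. Condition further on $X$ agreeing with Alice's moves in $z$, assuming that this has positive probability. The \emph{deficiency} $D_A(z)$ is the number of Alice's labels in the subtree rooted at $z$, minus their joint entropy under this conditioning. If $z$ is Alice's node, let $q_z$ be the conditional law of its label and let $H_z$ be the entropy of $q_z$. The chain rule and subadditivity of entropy give
\begin{align}
D_A(z)&\geq1-H_z+q_z(0)D_A(z0)+q_z(1)D_A(z1)&&\text{at Alice's nodes,}\label{eq:own}\\
D_A(z)&\geq D_A(z0)+D_A(z1)&&\text{at Bob's nodes,}\label{eq:other}
\end{align}
where terms of probability zero are omitted. Define $D_B$, and $q_z$ and $H_z$ at Bob's nodes, symmetrically. Deficiencies are nonnegative, and vanish at depths $n_0$ and beyond.

Suppose that we reveal $\tau$ further pairs of moves, where $\tau$ is a bounded stopping time, and reach the node $v'$. Let $S$ be the sequence of Bob's $\tau$ moves among them. By conditional independence, his move at a node $z$ has entropy $H_z$ given the history, $X$ and his earlier moves. Summing the versions of \eqref{eq:own} and \eqref{eq:other} for $D_B$ along the path therefore gives
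\begin{equation}\label{eq:walk}
\E D_B(v')\leq\E D_B(v),\qquad H(S\mid X,\mathcal H)\geq\E\tau-\E D_B(v).
\end{equation}

\begin{lemma}\label{lem:reveal}
Let $d\geq0$ be an integer, and suppose that a random history has $\E D_A(v)\leq2^d$ and $\E D_B(v)\leq1$. Then we can reveal $\tau\geq d$ further pairs of moves, with $\E\tau\leq d+8$, so that both deficiencies at the new node have mean at most $1$. The same holds with the parties exchanged.
\end{lemma}

\begin{IEEEproof}
Stop at the first $\tau\geq d$ at which the current node has $D_A\leq1$. The bounds on the new deficiencies follow from this rule and \eqref{eq:walk}. It remains to bound $\E\tau$.

For $w\in\{0,1\}^k$, let $z(w)$ be the node $2k$ levels below $v$ reached when Alice follows $X$ and Bob plays $w$. By \eqref{eq:own} and \eqref{eq:other}, $\E\sum_wD_A(z(w))\leq2^d$ for every $k$. So on average at most $2^d$ sequences of any given length have $D_A(z(w))>1$.

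Let $\mathcal S$ be the set of possible values of $S$ given $X$ and $\mathcal H$. It has at most $2^d$ members of length $d$. A member of length $d+u$, with $u\geq1$, extends by one bit a sequence with $D_A(z(w))>1$. Hence $Q=\sum_{w\in\mathcal S}2^{-d-(|w|-d)/2}$ satisfies
$$
\E Q\leq1+2\sum_{u\geq1}2^{-u/2}<6.
$$
Compare the conditional law of $S$ with the distribution $2^{-d-(|w|-d)/2}/Q$ on $\mathcal S$. Nonnegativity of relative entropy, Jensen's inequality and \eqref{eq:walk} give
$$
\E\tau-1\leq H(S\mid X,\mathcal H)\leq d+\tfrac12(\E\tau-d)+\log6.
$$
Thus $\E\tau-d\leq2+2\log6<8$. The argument did not use which party moves first within a pair.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
Fix the randomness so that the success probability remains at least $1/2$. As the pattern is fixed, the simulation is now a deterministic noiseless protocol with order of speaking $\sigma$. Take the parsing of Lemma~\ref{lem:parse} ii), and write $m_i=m(u_i)$.

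For $i\leq s$, replace the piece $u_i$ by two messages. First, the speculator sends the bit she would transmit in each of her slots, for each value of the reporter's earlier bits in the piece. This takes $W(u_i)$ bits. The reporter can then work out the whole piece, and sends his $m_i$ bits. The outputs are unchanged.

Both deficiencies are initially zero. Suppose that both have mean at most $1$ before a message of $k$ bits. The message increases the sender's mean deficiency by at most $k$, and leaves the receiver's deficiency unchanged. So Lemma~\ref{lem:reveal} applies with $d=\lambda(k)$, and restores the assumption. Do this for all $2s$ messages, and let $\Lambda$ be the total number of pairs revealed. Since $\lambda(W(u_i))=m_i$, the difference between $\Lambda$ and
$$
\Lambda_0=\sum_{i\leq s}\bigl(m_i+\lambda(m_i)\bigr)
$$
is nonnegative and has mean at most $16s$. By Markov's inequality, $\Pr(\Lambda>\Lambda_0+80s)\leq1/5$.

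Let $\mathcal H$ be the resulting history. Say that Bob is the reporter of the last piece, and put $m=m_{s+1}$. Given $X$ and $\mathcal H$, Alice's output takes at most $2^m$ values. Let $S$ be Bob's next $m+10$ moves on the path. Let $\mathcal G$ be the event that $2(\Lambda+m+10)\leq n_0$ and Alice's output is correct. On $\mathcal G$, her output determines $S$. By \eqref{eq:walk},
$$
m+9\leq H(S\mid X,\mathcal H)\leq1+\Pr(\mathcal G)\,m+(1-\Pr(\mathcal G))(m+10),
$$
so $\Pr(\mathcal G)\leq1/5$. If $n_0\geq2(\Lambda_0+80s+m+10)$, the success probability would thus be at most $2/5$. Since $\sum_{i\leq s+1}m_i=\Phi$, we conclude that
$$
n_0<2\Phi+2\sum_{i\leq s}\lambda(m_i)+160s+20.
$$
The first bound follows from $\lambda(m_i)\leq m_i$ and $s\leq\Phi$. The second follows from $\lambda(m_i)\leq1+\log(1+m_i)$, from $s\leq r$, and from $\sum_{i\leq s}\log(1+m_i)\leq r\log(1+\Phi/r)$, which holds by concavity.
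\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Both bounds of Theorem~\ref{th:conv} apply to $n^*$. This gives the upper bounds in i), and Theorem~\ref{th:ach} gives the lower bounds.

For ii), choose $\delta'>0$ with $(1+\delta')^2\leq1+\delta$. We check that for large $C$, the hypothesis implies that of Theorem~\ref{th:ach} with $\delta'$. If $r\geq n_0$, this follows from $164\Phi+20\geq n^*\geq Cn_0$. If $r<n_0$, use $r\log(1+\Phi/r)\leq\delta'\Phi+C'r$, where $C'$ depends only on $\delta'$. The second bound of Theorem~\ref{th:conv} then gives
$$
2(1+\delta')\Phi\geq(1+\delta)n_0+(C-2C'-182)r,
$$
which suffices.
\end{IEEEproof}

\section{Erasure channels with memory}\label{sec:memory}

Let the slots alternate between Alice and Bob. Suppose that the erasures in successive pairs of slots form a stationary ergodic process, independent of the inputs and the shared randomness. Let $\capint$ be the supremum of the rates $R$ such that all protocols of length $n_0$ can be simulated, with shared randomness, in $(1+o(1))n_0/R$ slots and with vanishing probability of failure.

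\begin{corollary}\label{cor:cap}
For such a channel, the values of $\Phi/N$ and $r/N$ on the first $N$ slots converge almost surely to constants $\varphi$ and $\gamma$. There is an absolute constant $c_0>0$ such that
$$
c_0\,\varphi\leq\capint\leq164\,\varphi.
$$
Moreover, $\capint=(2+o(1))\varphi$ along any family of such channels with $\varphi/\gamma\to\infty$.
\end{corollary}

\begin{IEEEproof}
Kingman's theorem \cite{K68} states that a nonnegative integrable function of blocks of a stationary ergodic process, if subadditive under concatenation, converges almost surely to a constant after division by the block length. This applies to $r$, and by Lemma~\ref{lem:parse} iii) to $F$. As $0\leq F-\Phi\leq\lambda(N)$, the limit for $\Phi$ exists too.

The lower bounds follow by conditioning on the pattern and applying Theorem~\ref{th:ach}. Conversely, suppose that a simulation of pointer jumping fails with vanishing probability. With probability tending to one, the pattern is then one on which it succeeds with probability at least $1/2$ for uniform inputs. Apply Theorem~\ref{th:conv} and divide by $N$.
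\end{IEEEproof}

We now verify the example of Section~\ref{sec:results}. There, exactly one slot of each pair survives, and its direction switches with probability $1/K$ after each pair. The run lengths $k_1,k_2,\ldots$ are independent geometric variables of mean $K$, so $\gamma=\frac1{2K}$.

Let $R_i$ be the reward collected in run $i$. Each reward decreases $\lambda(|c|)$ by one, and the unrewarded letters of run $i$ increase it by at most $\lambda(k_i)$. So the long-run average of $R_i$ is at most $\E\lambda(k_1)\leq1+\log K$. On the other hand, run $i$ leaves the counter at least $k_i-R_i$ in its own direction whenever this number is positive. Hence
$$
R_{i+1}\geq\min\{k_{i+1},\lambda(k_i-R_i)\}.
$$
As $K\to\infty$, all but a vanishing fraction of the runs have $R_i\leq\sqrt K$ and $k_i,k_{i+1}\geq K/\log K$. The average reward per run is therefore $(1+o(1))\log K$. Corollary~\ref{cor:cap} now gives $\capint=(1+o(1))\frac{\log K}{K}$.

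\section{Conclusion}\label{sec:conc}

The reward of a single counter measures, up to a constant factor, how much interaction an erasure pattern permits. With shared randomness, one simulation achieves this on every fixed pattern. Both statements become asymptotically exact when the reward per run is large.

Some randomness is necessary. Take a deterministic simulation of pointer jumping with $n_0\geq3$ on $12k$ alternating slots. Fix Bob's input, and choose three inputs of Alice with different transcripts. Erase Bob's slots in the first half and Alice's slots in the second half. Two of the three inputs make Alice send the same bit in at least $k$ of her first $3k$ slots. Keep $k$ such slots and erase her others. Bob cannot distinguish the two inputs, although the surviving word $\sA^k\sB^{3k}$ has reward $\lambda(k)$, which is unbounded in $k$. We do not know whether private randomness suffices.

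When the reward per run is bounded, our constants are far from tight. In particular, for the memoryless erasure channel we do not improve the numerical constant of \cite{AM24}. The best factor achievable simultaneously on all patterns remains open.

\end{document}
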